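# The Hierarchy of Convex Cones Generated by D-Induced Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ordinary duality preserves representability by linear matrix inequalities. This paper determines what is generated by the D-induced duality of Brinkhuis and Zhang, for a closed convex semialgebraic cone D. If D is polyhedral, nothing new appears. For every other such D, nested applications of the duality, combined with the standard operations on cones, generate a strictly increasing hierarchy whose union is the class of all convex semialgebraic cones. For fixed D, the number of levels needed in dimension $n$ is of exact order $n$. The lower bounds concern a duality-invariant *depth*, which counts the real parameters quantified in an exact description of a cone. They hold for any matrix size and any number of auxiliary variables. The cone of nonnegative polynomials in $d\ge2$ variables has depth $d-1$ in every even degree at least six, and depth $d-2$ in degree four. The tensor product of the real positive semidefinite cones of orders $n,m\ge2$ has depth $\min\{n,m\}-2$. We give applications to robust optimization and to conic modelling.

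**Keywords:** Convex cones, duality, tensor products, semidefinite representation, robust optimization.

**AMS subject classification:** 90C22, 90C25, 14P10, 52A20.

## 1 Introduction

A cone described by linear matrix inequalities (LMI's), possibly with auxiliary variables, has a dual of the same kind. Brinkhuis and Zhang [5] introduced a more general duality, in which a bilinear mapping replaces the inner product and a convex cone $\mathsf D$ replaces the nonnegative half-line. It covers tensor products of cones, as well as the robust counterparts of Ben-Tal and Nemirovski [2]. They stressed the problem of characterizing the new dual cones, and asked whether these are LMI representable when both cones involved are second order cones. Hildebrand [16] showed that they are.

Such cases are special. Nemirovski [21] asked whether every convex semialgebraic set is LMI representable, and Helton and Nie [14] conjectured that it is. Scheiderer [24] disproved this: the cones of nonnegative polynomials are not LMI representable outside Hilbert's cases. Fawzi [10] obtained a similar result for separable states. Bodirsky, Kummer and Thom [3] did so for copositive matrices, and showed that adding universal quantifiers to LMI's with fixed coefficients does not help. These results separate the LMI representable cones from the others, but they do not measure how far the others are from being representable.

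We show that D-induced duality supplies such a measure. Fix a closed convex semialgebraic cone $\mathsf D$. Start from the positive semidefinite cones, allow products, linear images, inverse images and ordinary duals for free, and count the nested D-induced duals. If $\mathsf D$ is polyhedral, one never leaves the LMI representable cones. Otherwise every level is strictly larger than the previous one, and every convex semialgebraic cone in $\Re^n$ is reached by level $n-1$. Moreover, for large $n$, some cones in $\Re^n$ require a level proportional to $n$ (Theorem 5.3).

The main work lies in the lower bounds. They apply to a more liberal count, the *depth*, in which $\mathsf D$ may change from step to step. We compute the depth exactly for nonnegative polynomials and for tensor products of two real semidefinite cones (Theorem 4.2). For polynomials the answer says that the obvious description is optimal: fix variables until Hilbert's theorem applies, and then use sums of squares. Scheiderer's theorem on these cones is the statement that their depth is positive. To our knowledge, no lower bound beyond positivity was known. One consequence is that, for $p\geq 3$, robust LMI's with a $p$-dimensional uncertainty ellipsoid cannot in general be rewritten using any number of robust LMI's with ellipsoids of lower dimension (Theorem 6.1).

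The proofs use several earlier ideas. Cone factorizations are due to Gouveia, Parrilo and Thomas [12]. Extracting a sum of squares from the local behaviour of a factorization is Scheiderer's idea [24]. Counting real numbers exchanged by two parties goes back to Abelson [1]. The linear bound uses Grigoriev's parity argument [13], and composes a polynomial with small gadgets in the spirit of [18]. The new step is to show that the local obstruction survives when parameters are fixed successively, on either the primal or the dual side, and that it survives closures.

The organization is as follows. Section 2 defines the hierarchy and proves the upper bounds. Section 3 develops the tools for the lower bounds. Section 4 computes exact depths, and Section 5 determines the height of the hierarchy. Applications are given in Section 6, and Section 7 concludes.

**Notations:** All cones are convex, finite dimensional and contain the origin. $K^*$ is the ordinary dual of $K$. $\mathcal S^m$ is the space of real symmetric $m\times m$ matrices and $\mathcal S^m_+$ is its positive semidefinite cone. $\mathrm{SOC}(n)$ is the second order cone in $\Re^n$. $\mathcal P_{d,e}$ is the cone of polynomials of degree at most $e$ that are nonnegative on $\Re^d$. As in [5], $C\otimes C'=\mathrm{conv}\{uv^T\mid u\in C,\ v\in C'\}$ and $\mathcal B(C,C')=(C\otimes C')^*$. The pseudo-inverse of a matrix $B$ is $B^+$.

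## 2 The D-induced hierarchy

Let $\mathsf D\subseteq\mathcal W$ be a closed semialgebraic cone and let $\langle\cdot,\cdot\rangle:\mathcal X\times\mathcal Y\to\mathcal W$ be bilinear. The D-induced dual of a cone $U\subseteq\mathcal X$ is
$$U^*_{\mathsf D}=\{y\in\mathcal Y\mid\langle x,y\rangle\in\mathsf D\text{ for all }x\in U\}.$$
Let $\delta(\mathsf D)$ be the least dimension of a nonempty semialgebraic set $G$ with $\mathsf D=\{w\mid g^Tw\ge0\text{ for all }g\in G\}$. Thus $\delta(\mathsf D)=0$ exactly when $\mathsf D$ is polyhedral, and $\delta(\mathrm{SOC}(3))=1$. If $L_g$ is defined by $x^TL_gy=g^T\langle x,y\rangle$, then
$$U^*_{\mathsf D}=\{y\mid L_gy\in U^*\text{ for all }g\in G\}.\tag{1}$$

The *standard operations* are finite products, linear images, linear inverse images and ordinary duals. They also produce finite sums and intersections. Let $\mathcal L_0$ be the class of *LMI representable* cones, that is, linear images of linear inverse images of cones $\mathcal S^m_+$. No bound on $m$ is imposed. This class is closed under the standard operations; see [11, 21].

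**Definition 2.1** *Put $\mathcal L_0(\mathsf D)=\mathcal L_0$. Let $\mathcal L_{r+1}(\mathsf D)$ be generated, under the standard operations, by $\mathcal L_r(\mathsf D)$ and the cones $U^*_{\mathsf D}$ with $U\in\mathcal L_r(\mathsf D)$. All bilinear mappings are allowed.*

**Definition 2.2** *Let $\mathcal H_0\subseteq\mathcal H_1\subseteq\cdots$ be the smallest classes that contain $\mathcal L_0$, are closed under the standard operations, and satisfy*
$$U\in\mathcal H_k\ \Longrightarrow\ U^*_{\mathsf D}\in\mathcal H_{k+\delta(\mathsf D)}$$
*for every closed semialgebraic cone $\mathsf D$ and every bilinear mapping. The* depth *of $K$ is the least $k$ with $K\in\mathcal H_k$.*

All these cones are semialgebraic. By (1), depth zero means LMI representable. A closed cone and its dual have the same depth, and
$$K\in\mathcal L_r(\mathsf D)\ \Longrightarrow\ \mathrm{depth}(K)\le r\,\delta(\mathsf D).\tag{2}$$

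We first show that any non-polyhedral $\mathsf D$ can quantify over one real parameter.

**Proposition 2.3** *Let $\mathsf D$ be non-polyhedral and let $K\in\mathcal L_r(\mathsf D)$ be a closed cone in $\Re^n$. For $T=[0,1]$ or $T=\Re$, and every $e$, the closed cone*
$$\Big\{(y_0,\dots,y_e)\ \Big|\ \sum_{j=0}^e\tau^jy_j\in K\text{ for all }\tau\in T\Big\}$$
*belongs to $\mathcal L_{r+1}(\mathsf D)$.*

**Proof.** The substitutions $\tau\mapsto\pm\tau$ and $\tau\mapsto\pm1/\tau$ reduce the second case to the first, so let $T=[0,1]$.

Intersect $\mathsf D$ with a complement of its lineality space and take a compact base. The base is not a polytope. By a theorem of Klee [17], some planar section through a relative interior point is not a polygon. Passing to the polar of that section, we obtain a linear mapping $\iota:\Re^3\to\mathcal W$ and a compact convex semialgebraic set $\Omega\subseteq\Re^2$, not a polygon, such that
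$$\iota(c)\in\mathsf D\iff c^T(1,\omega)\ge0\text{ for all }\omega\in\Omega.$$

The set $X$ of extreme points of $\Omega$ is compact and one-dimensional, so it contains an arc. Truncating a suitable affine function gives a continuous semialgebraic surjection $\tau:X\to[0,1]$. Let $M$ be the cone generated by the vectors
$$\big((1,\omega),\ (1,\tau(\omega),\dots,\tau(\omega)^e)\big),\qquad\omega\in X.$$
The convex hull of a compact one-dimensional semialgebraic set is LMI representable [23]. Hence $M$ is a closed cone in $\mathcal L_0$.

Let $C$ consist of the arrays $c^\pm_{jl}\in\Re^3$, $0\le j\le e$, $1\le l\le n$, for which there exist $z^\pm_{jl}\in\Re^{e+1}$ with
$$(c^\pm_{jl},z^\pm_{jl})\in M,\qquad\Big(\sum_j(z^+_{jl}-z^-_{jl})_j\Big)_{l=1}^n\in K.$$
Here the coordinates of $z^\pm_{jl}$ are numbered from $0$. We have $C\in\mathcal L_r(\mathsf D)$, and $C$ is closed because the $z$'s are bounded in terms of the $c$'s.

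Take $U=C^*$ and $\langle u,p\rangle=\iota(\sum p^\pm_{jl}u^\pm_{jl})$, where the $p^\pm_{jl}$ are scalars. Then
$$U^*_{\mathsf D}=\{p\mid(p^\pm_{jl}(1,\omega))\in C\text{ for all }\omega\in X\}.$$
Since $\omega\in X$ is extreme, a pair $(\lambda(1,\omega),z)$ lies in $M$ exactly when $\lambda\ge0$ and $z_j=\lambda\tau(\omega)^j$ for all $j$. Therefore
$$U^*_{\mathsf D}=\Big\{p\ge0\ \Big|\ \sum_j\tau^j(p_j^+-p_j^-)\in K\text{ for all }\tau\in[0,1]\Big\}.$$
Its image under $p\mapsto p^+-p^-$ is the required cone. **Q.E.D.**

The next proof removes inequalities with one extra variable, as in Motzkin [20], and imposes equations through a face of a moment cone, as in Burer [6].

**Theorem 2.4** *If $\mathsf D$ is non-polyhedral, then every semialgebraic cone $K\subseteq\Re^n$, closed or not, belongs to $\mathcal L_{n-1}(\mathsf D)$. In particular, $\mathrm{depth}(K)\le n-1$.*

**Proof.** The cone $K$ is a finite sum of cones generated by sets of the form
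$$X=\{x\in\Gamma\mid h(x)=0,\ g_1(x)>0,\dots,g_l(x)>0\},$$
where $\Gamma$ is a facet of $[-1,1]^n$ and $h,g_j$ are polynomials. It suffices to treat one such cone. Consider the real polynomial
$$F(x,s)=\prod_{\epsilon\in\{\pm1\}^l}\Big(s-\sum_j\epsilon_j\sqrt{g_j(x)}\Big).$$
If all $g_j(x)>0$, then its largest root in $s$ is simple. Otherwise every real root is multiple. Indeed, the terms with $g_j(x)\le0$ must then add up to zero, and reversing their signs gives another factor with the same root. So $F(x,\cdot)$ has a simple real root exactly when all $g_j(x)>0$.

Choose $R$ so that all real roots lie in $[-R,R]$ when $x\in\Gamma$. The box $\Gamma\times[-R,R]$ has dimension $n$. Univariate polynomials of bounded degree that are nonnegative on an interval form an LMI representable cone. After $n-1$ applications of Proposition 2.3, the polynomials of bounded degree that are nonnegative on the box form a cone in $\mathcal L_{n-1}(\mathsf D)$.

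Its dual $M$ consists of the nonnegative combinations of evaluations at points of the box. Take the degree bound large enough. Then
$$\big\{\mu\big((\partial_sF)^2x\big)\ \big|\ \mu\in M,\ \mu(h^2+F^2)=0\big\}$$
is exactly the cone generated by $X$. The last assertion follows from (2) with $\mathsf D=\mathrm{SOC}(3)$. **Q.E.D.**

## 3 Kernels and their profiles

From now on *definable* means globally subanalytic; see [9]. Semialgebraic sets are definable, and so is the restriction of an analytic function to a compact box in its domain. Definable sets are closed under first-order constructions. They admit definable choice functions and finite cell decompositions. We also use Puiseux's theorem with parameters, which is due to Pawłucki [22] and also follows from the preparation theorem [19].

**Lemma 3.1** *Let $P$ be open and definable, and let $h:P\times(0,t_0)\to\Re$ be definable. There are positive integers $m,N$ and a dense open set $P'\subseteq P$ such that $t^Nh(u,t^m)$ extends analytically to a neighbourhood of $(u_0,0)$, for every $u_0\in P'$.*

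We call a function *meromorphic* at such a point if its product with a power of $t$ extends analytically.

A *kernel* is a nonnegative function
$$S(u,v,t)=a(u,t)^Tb(v,t),\qquad(u,v,t)\in P\times Q\times(0,t_0),$$
where $P,Q$ are open and $P,Q,a,b$ are definable. It is a *kernel of* the closed cone $K$ if one of $a,b$ takes values in $K$ and the other in $K^*$. We write $S\sim S'$ if there are dense open sets $P'\subseteq P$ and $Q'\subseteq Q$ such that $S-S'\to0$ as $t\downarrow0$ at every point of $P'\times Q'$.

A *message* is a definable real function of $(u,t)$ or of $(v,t)$. A *substitution* replaces $(u,v,t)$ by $(\phi(\bar u,t),\psi(\bar v,t),t^m)$, with $\phi,\psi$ definable and $m$ a positive integer. It *freezes* a message if the resulting function depends on $t$ alone. One may think of two parties who hold $u$ and $v$ and exchange real numbers.

**Definition 3.2** *A kernel $S$ has* cost at most $k$ *if $S\sim S_1+\cdots+S_l$, where each $S_i$ is a kernel of one of two types:*

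**(a)** *$S_i$ is a kernel of a positive semidefinite cone;*

**(b)** *$k\ge1$, and there is a message such that every substitution freezing it turns $S_i$ into a kernel of cost at most $k-1$.*

**Proposition 3.3** *Every kernel of a closed cone of depth at most $k$ has cost at most $k$.*

**Proof.** Let $\mathcal E_k$ be the class of closed semialgebraic cones all of whose kernels have cost at most $k$. These classes increase with $k$, contain the positive semidefinite cones, and are closed under duals and products.

Let $C\in\mathcal E_k$, and let $G$ be a nonempty semialgebraic set of matrices with $\dim G\le\delta$. We claim that
$$K=\{y\mid Ly\in C\text{ for all }L\in G\}\in\mathcal E_{k+\delta}.\tag{3}$$
Partition $G$ into finitely many cells. On each cell, at most $\delta$ entries determine the matrix. Let $M$ be the cone generated by the vectors $L^Tc$ with $L\in G$ and $c\in C^*$. Then $K^*=\mathrm{cl}\,M$. Fix a relative interior point $e$ of $M$.

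Consider a kernel $S=a^Tb$ of $K$, say with $a\in K^*$ and $b\in K$. The vector $a+t^Ne$ lies in $M$. By Lemma 3.1, $(a+t^Ne)^Tb\sim S$ for large $N$. Carathéodory's theorem and definable choice give a finite sum
$$a(u,t)+t^Ne=\sum_iL_i(u,t)^Tc_i(u,t),\qquad c_i(u,t)\in C^*.$$
By allowing zero terms, we can arrange that each $L_i$ takes values in a single cell.

Each $S_i=(L_i^Tc_i)^Tb$ is a kernel. A substitution that freezes the determining entries of $L_i$ turns $S_i$ into $c_i^T(L_i(t)b)$, which is a kernel of $C$. Freezing these entries one at a time shows that $S_i$ has cost at most $k+\delta$. This proves (3). In particular, $\mathcal E_k$ is closed under inverse images.

Let $\mathcal F_k$ consist of the linear images $\pi C$ with $C\in\mathcal E_k$. It is closed under images and products. It is closed under inverse images, since $A^{-1}(\pi C)$ is an image of $\{(y,c)\mid c\in C,\ Ay=\pi c\}$. Also $(\pi C)^*=(\pi^T)^{-1}C^*\in\mathcal E_k$. Together with (1) and (3), this gives $\mathcal H_k\subseteq\mathcal F_k$. Finally, a closed cone $K\in\mathcal F_k$ equals $K^{**}$ and so belongs to $\mathcal E_k$. **Q.E.D.**

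We shall examine kernels in shrinking neighbourhoods of a submanifold of $P\times Q$. A *frame* consists of a positive integer $q$ and a mapping $\Psi(u,v,t)$ into $\Re^s$, analytic near $P\times Q\times\{0\}$, such that both $\partial_u\Psi$ and $\partial_v\Psi$ are surjective at $t=0$ on
$$Z=\{(u,v)\mid\Psi(u,v,0)=0\}.$$
Then $Z$ is a manifold, and its projections to $P$ and to $Q$ are submersions.

A real function $S(u,v,t)$ is *tame at* $z\in Z$ if it is meromorphic at $(z,0)$ and bounded near that point on the set $\{t>0,\ \|\Psi\|\le t^q\}$. It is *tame* if this holds at every $z\in Z$.

**Lemma 3.4** *If $S$ is tame at $z$, then there is a unique polynomial $g_z$ on $\Re^s$, the* profile *of $S$ at $z$, such that*
$$S(u,v,t)\to g_z(\xi)\quad\text{whenever}\quad(u,v)\to z,\ \ t\downarrow0,\ \ \Psi/t^q\to\xi.$$
*Locally in $z$, the profiles have bounded degree and continuous coefficients. For every $R$, the function $S$ is bounded near $(z,0)$ on $\{\|\Psi\|\le Rt^q\}$.*

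**Proof.** Choose analytic local coordinates $(\Psi,w,t)$ and write $t^NS=H(\Psi,w,t)$ with $H$ analytic. Expand
$$H(t^q\xi,w,t)=\sum_{l\ge0}h_l(\xi,w)t^l.$$
Here $h_l$ is a polynomial in $\xi$ of degree at most $l/q$, with coefficients analytic in $w$. The series converges uniformly for bounded $\xi$ and small $t$. Boundedness of $S$ for $\|\xi\|\le1$ forces $h_l=0$ for $l<N$. Then $h_N$ gives the profiles, and all assertions follow. **Q.E.D.**

Replacing $t$ by $t^m$ and $q$ by $mq$ preserves frames, tameness and profiles. We make such replacements freely.

**Lemma 3.5** *Let $S$ be a tame kernel of cost at most $k$, with summands $S_i$ as in Definition 3.2. After a replacement of $t$ by a power, the following hold on a dense open subset of $Z$.*

**(i)** *Each $S_i$ is tame, and the nonnegative profiles $g_{i,z}$ add up to $g_z$.*

**(ii)** *If $S_i$ is of type (a), then $g_{i,z}$ is a sum of squares of polynomials.*

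**(iii)** *If $S_i$ is of type (b), then its message is meromorphic.*

**Proof.** Apply Lemma 3.1 to the finitely many factors and messages involved. For a summand $S_i=\mathrm{tr}(A(u,t)B(v,t))$ of type (a), apply it also to $A^{1/2}$ and $B^{1/2}$. Since both projections of $Z$ are open, a dense open subset of $Z$ avoids all exceptional sets, including those in the relation $\sim$. This gives (iii).

Near a point of this subset, $S-\sum S_i$ is meromorphic and tends to zero pointwise as $t\downarrow0$. So its expansion contains only positive powers of $t$, and it tends to zero uniformly. Since the $S_i$ are nonnegative, each is tame, and (i) follows.

For type (a), $S_i$ is the sum of the squares of the entries of $A^{1/2}B^{1/2}$. These entries are therefore tame, and their profiles give (ii). **Q.E.D.**

Consider a meromorphic message $\zeta(u,t)=\sum_jc_j(u)t^j$ on a connected neighbourhood. If all $c_j$ are constant, the message is already frozen there. Otherwise, taking the first nonconstant coefficient, we can write
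$$\zeta(u,t)=c(t)+t^j\zeta'(u,t),\tag{4}$$
where $\zeta'$ is analytic and $\partial_u\zeta'(u,0)\ne0$ on a dense open set. Freezing $\zeta'$ freezes $\zeta$.

Finally we record a dimension count.

**Lemma 3.6** *Let $N$ be a subspace of $\prod_j\Re^{d_j}$ and let $I$ be a nonempty set of indices. Consider the tuples $A=(A_j)$, $A_j\in\Re^{s_j\times d_j}$, such that $(A_j^T\eta_j)_j\in N$ for some $\eta$ with $\{j\mid\eta_j\ne0\}=I$. They form a semialgebraic set of codimension at least*
$$\sum_{j\in I}(d_j-s_j)+1-\dim N.$$

**Proof.** Normalize $\|\eta\|=1$. The pairs consisting of $\eta$ and a vector of $N$ form a set of dimension $\sum_{j\in I}s_j-1+\dim N$. Each pair imposes $\sum_{j\in I}d_j$ independent linear equations on $A$. **Q.E.D.**

## 4 Computing the depth

Fix finitely many pairs of positive integers $s_j\le d_j$, and put $\kappa=\min_j(d_j-s_j)$. Let $x=(x_j)$ with $x_j\in\Re^{d_j}$, and let $y=(c_j,A_j)_j$ with $c_j\in\Re^{s_j}$ and $A_j\in\Re^{s_j\times d_j}$. Define
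$$\Phi(x,y)=(c_j+A_jx_j)_j.$$
The next result says that $\kappa$ messages are too few to help near the zero set of $\Phi$.

**Proposition 4.1** *Let $x(u,t)$ and $y(v,t)$ be analytic, and let $x(\cdot,0)$ and $y(\cdot,0)$ be immersions of codimensions $\alpha$ and $\beta$. Suppose that $\Psi=\Phi(x(u,t),y(v,t))$ and $q$ form a frame. If $S$ is a tame kernel of cost at most $k$ and*
$$\alpha+\beta+k\le\kappa,$$
*then every profile of $S$ is a sum of squares.*

**Proof.** We use induction on $k$. Sums of squares of bounded degree form a closed cone, so it suffices to treat a dense set of points of $Z$. By Lemma 3.5, we need only consider a summand $S_i$ of type (b), near a point where it is tame and its message is meromorphic. In particular, $k\ge1$.

If the message is locally frozen, we shrink the domains and apply the induction hypothesis. Otherwise take $\zeta'$ as in (4). Given $z\in Z$ where its gradient is nonzero, restrict the sender's variable to the hypersurface on which $\zeta'$ keeps its value at $(z,0)$. The implicit function theorem parametrizes this hypersurface analytically, including in $t$. On small boxes this gives a substitution which freezes the message and increases $\alpha+\beta$ by one.

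We show that, for a dense open set of $z$, the restricted $\Psi$ is still a frame near $z$. Only the derivative in the sender's variable can lose surjectivity, and this is a closed condition on $z$. All computations below are at $t=0$.

*The message depends on $u$.* Fix $u$. Let $N$ be the orthogonal complement, in $x$-space, of the tangent space of the hypersurface. Then $\dim N=\alpha+1$. Surjectivity fails exactly when $(A_j^T\eta_j)_j\in N$ for some $\eta\ne0$. By Lemma 3.6, this confines $A$ to a set of codimension at least $\kappa-\alpha>\beta$. On the fibre of $Z$ over $u$ we have $c_j=-A_jx_j$, so this fibre is immersed in $A$-space with codimension $\beta$. Hence failure is nowhere dense in the fibre.

*The message depends on $v$.* Fix $v$, and let $N$ be the corresponding orthogonal complement in $y$-space, of dimension $\beta+1$. Surjectivity fails exactly when $(\eta_j,\eta_jx_j^T)_j\in N$ for some $\eta\ne0$. If $\eta_j\ne0$, then $x_j$ is determined by the line spanned by this vector of $N$. So failure confines some $x_j$ to a fixed semialgebraic set of dimension at most $\beta$.

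Each $A_j$ is surjective because $\partial_u\Psi$ is. Thus $\{x\mid\Phi(x,y)=0\}$ is a product of affine spaces of dimensions $d_j-s_j$. In this product the failure set has codimension at least $\kappa-\beta>\alpha$, while the fibre of $Z$ over $v$ has codimension $\alpha$. Again failure is nowhere dense in the fibre.

At all remaining points $z$, the restricted kernel is tame, has cost at most $k-1$, and has the same profile $g_{i,z}$. By induction this profile is a sum of squares. **Q.E.D.**

**Theorem 4.2** *For $d,n,m\ge2$ the following hold.*

**(i)** *$\mathrm{depth}(\mathcal P_{d,e})=d-1$ for every even $e\ge6$.*

**(ii)** *$\mathrm{depth}(\mathcal P_{d,4})=d-2$.*

**(iii)** *Both $\mathcal S^n_+\otimes\mathcal S^m_+$ and $\mathcal B(\mathcal S^n_+,\mathcal S^m_+)$ have depth $\min\{n,m\}-2$.*

*If $\delta(\mathsf D)=1$, these numbers are also the first levels of the hierarchy $\mathcal L_r(\mathsf D)$ that contain the respective cones.*

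**Proof.** The two cones in (iii) are closed and dual to each other. We identify the second with the nonnegative polynomials on $\Re^{n-1}\times\Re^{m-1}$ of degree at most two in each group of variables.

Nonnegative polynomials are sums of squares in the following cases: one variable; two variables and degree four [15]; and the polynomials of (iii) with $\min\{n,m\}=2$ [7]. These cones lie in $\mathcal L_0$. Adding the remaining variables one at a time by Proposition 2.3 gives all the upper bounds, in $\mathcal L_r(\mathsf D)$ for every non-polyhedral $\mathsf D$.

For the lower bounds we may assume that the asserted depth is positive. Choose a nonnegative polynomial $f$ that is not a sum of squares, as in the table.

| Case | $f$ | $(d_j)$ | $(s_j)$ | $\kappa$ |
|---|---|---|---|---|
| (i) | a sextic [15] | $d$ | $2$ | $d-2$ |
| (ii) | a quartic [15] | $d$ | $3$ | $d-3$ |
| (iii) | Choi's biquadratic form [8], dehomogenized | $(n-1,m-1)$ | $(2,2)$ | $\min\{n,m\}-3$ |

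Let $K$ be the cone in question. Let $a(x)\in K^*$ be evaluation at $x$, and let $b(y,t)\in K$ be the polynomial $f(\Phi(\cdot,y)/t)$, where all $A_j$ are surjective. Then $\Psi=\Phi$ and $q=1$ form a frame. The kernel $a^Tb=f(\Phi/t)$ is tame and has profile $f$.

If $\mathrm{depth}(K)\le\kappa$, then Propositions 3.3 and 4.1, with $\alpha=\beta=0$, would make $f$ a sum of squares. Hence $\mathrm{depth}(K)\ge\kappa+1$. The last assertion follows from (2). **Q.E.D.**

## 5 The height of the hierarchy

The cones in Theorem 4.2 have dimension at least of the order of the fourth power of their depth. To obtain depth proportional to dimension, we use many small blocks of variables. A few messages can now disable a block. The point is that $k$ messages disable at most $2k$ blocks.

Let $J$ be a finite set, and let $P\subseteq\Re^{2|J|-\alpha}$ and $\Theta\subseteq\Re^{2|J|-\beta}$ be open and definable. Take
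$$Q=P\times\Theta,\qquad v=(u',\theta),\qquad\Psi=u-u'.$$
This is a frame for every $q$, and we identify $Z$ with $P\times\Theta$. Suppose that we are given:

- an analytic family $E(u)$ of injective linear mappings $\Re^{2|J|-\alpha}\to(\Re^2)^J$;
- an analytic mapping $A(u,\theta)=(A_j)_{j\in J}$, with $A_j\in\Re^{1\times2}$, that is an immersion in $\theta$ for each $u$.

For $z=(u,\theta)$ define
$$B_z\xi=\big(A_j\,(E\xi)_j\big)_{j\in J}\in\Re^J,\qquad I_z=\{j\in J\mid e_j\notin\mathrm{im}\,B_z\},$$
where $e_j$ is the $j$th unit vector. Call $z$ *stable* if $\mathrm{rank}\,B_z$ and $I_z$ are constant near $z$. Stable points form a dense open set, and they satisfy
$$|I_z|\le\alpha+\beta.\tag{5}$$
To see this, suppose that $I_z\ne\emptyset$. A generic $\eta$ with $\eta^TB_z=0$ has support exactly $I_z$, and $(\eta_jA_j^T)_j$ lies in the space $(\mathrm{im}\,E(u))^\perp$ of dimension $\alpha$. The same is true for all nearby $\theta$, with $u$ fixed. Lemma 3.6 therefore gives $\beta\ge|I_z|+1-\alpha$.

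Below, a vector indexed by a subset of $J$ is extended by zeros.

**Proposition 5.1** *Let $S$ be a tame kernel of cost at most $k$. Suppose that every profile $g_z$ has degree at most four and is invariant under translation by $\ker B_z$. Put $M=\alpha+\beta+2k+2$. Then for every stable $z$ and every $\xi$, the function*
$$w\mapsto g_z(\xi+B_z^+w),\qquad w\in\{\pm1\}^{J\setminus I_z},\tag{6}$$
*agrees on this cube with a sum of squares of polynomials of degree at most $M-|I_z|$.*

**Proof.** We use induction on $k$. Such sums of squares form a closed cone of functions on the cube, and $B_z^+$ is continuous at stable points. So it suffices to treat a dense set of points, and we may apply Lemma 3.5.

Since $0\le g_{i,z}\le g_z$, each $g_{i,z}$ has degree at most four. It is invariant under $\ker B_z$, because a polynomial bounded on a line is constant on it. Summands of type (a) satisfy the conclusion, since $M-|I_z|\ge2$ by (5). Consider a summand $S_i$ of type (b).

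*Step 1: the message.* If the message depends on $(u',\theta,t)$, split its expansion in $t$ at the first coefficient that depends on $\theta$, if there is one. Apply (4) to the part that does not depend on $\theta$. This gives
$$\zeta=c(t)+t^j\zeta'(u',t)+t^l\zeta''(u',\theta,t),$$
where either of the last two terms may be absent. The functions $\zeta',\zeta''$ are analytic. When present, they satisfy $\partial_{u'}\zeta'\ne0$ and $\partial_\theta\zeta''\ne0$ at $t=0$ on a dense open set. If the message depends on $(u,t)$, use (4) directly; then $\zeta''$ is absent.

Let $V_z=\ker\partial_u\zeta'(u,0)$, or the whole space if $\zeta'$ is absent. Put
$$I'_z=\{j\mid e_j\notin B_zV_z\}\supseteq I_z.$$
Fix a stable point $z=(u_0,\theta_0)$ at which the above derivatives are nonzero, and near which $\dim B_zV_z$ and $I'_z$ are constant. Such points form a dense open set.

*Step 2: freezing it.* If $\zeta''$ is present, solve $\zeta''(u',\theta,t)=\zeta''(z,0)$ for one coordinate of $\theta$. This increases $\beta$ by one, and $A$ remains an immersion in the other coordinates of $\theta$.

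If $\zeta'$ is present, use $\zeta'(\cdot,t)-\zeta'(u_0,0)$ as the first of a system of local coordinates on $P$. Write $\chi(\cdot,\cdot,t)$ for the inverse coordinate mapping. For an arbitrary real number $\sigma$, substitute
$$u=\chi(t^q\sigma,\bar u,t),\qquad u'=\chi(0,\bar u',t).$$
If $(\bar u-\bar u')/t^q\to\bar\xi$, then $(u-u')/t^q\to\sigma\,\partial_1\chi+(\partial_{\bar u}\chi)\bar\xi$. By Lemma 3.4, the new kernel is tame for the frame $\bar u-\bar u'$. Its profile at $z$ is the restriction of $g_{i,z}$ to a translate of $V_z$, and every translate occurs for some $\sigma$. Replace $E$ by $E\,\partial_{\bar u}\chi$. This increases $\alpha$ by one.

On small boxes, these substitutions freeze $\zeta$. The new kernel has cost at most $k-1$ and satisfies the hypotheses, with $z$ stable and with index set $I'_z$. Since $\alpha+\beta$ has increased by at most two, $M$ has not increased.

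*Step 3: reassembling the cube.* Write $w=w'+w''$, where $w'$ is indexed by $I'_z\setminus I_z$ and $w''$ by $J\setminus I'_z$. Fix $w'$. Modulo $\ker B_z$, the vector $B_z^+w''$ equals a vector of $V_z$ that is mapped to $w''$. Apply the induction hypothesis to the translate of $V_z$ through $\xi+B_z^+w'$. It shows that
$$w''\mapsto g_{i,z}(\xi+B_z^+w'+B_z^+w'')$$
is, on its cube, a sum of squares of polynomials of degree at most $M-|I'_z|$.

The indicator function of a given value of $w'$ has degree $|I'_z|-|I_z|$ and equals its own square on the cube. Multiplying by these indicators and summing proves the assertion for $g_{i,z}$. Summing over $i$ completes the proof. **Q.E.D.**

**Theorem 5.2** *There is an absolute constant $c>0$ such that, for all sufficiently large $n$, some closed semialgebraic cone in $\Re^n$ has depth at least $cn$.*

**Proof.** There is a constant $h>0$ with the following property [4]. For every large even $\nu$ there is a 3-regular graph on $\nu$ vertices such that $|\partial T|\ge h|T|$ for all vertex sets $T$ with $|T|\le\nu/2$. Here $\partial T$ is the set of edges leaving $T$. Let $J$ be the edge set. Choose signs $\sigma_v$ on the vertices with product $-1$, and put
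$$f_0(w)=-1+\sum_v\Big(1-\sigma_v\prod_{j\ni v}w_j\Big),\qquad f(w)=f_0(w)+\mu\sum_{j\in J}(w_j^2-1)^2.$$
On $\{\pm1\}^J$ the numbers $\sigma_v\prod_{j\ni v}w_j$ have product $-1$, so $f_0\ge1$ there. Outside a neighbourhood of the cube, $f_0/\sum_j(w_j^2-1)^2$ is bounded. Hence $f\ge0$ on $\Re^J$ for large $\mu$.

Attach a variable $x_j\in\Re^2$ to each edge. Let $W$ be spanned by the polynomials of degree at most four in a single $x_j$, and by the polynomials in the three blocks at a vertex that are affine in each block. Then
$$\dim W\le1+14|J|+20\nu=41\nu+1.$$
Let $K$ be the cone of nonnegative polynomials in $W$, and let $k$ be its depth.

Pair evaluation at $u$ with the polynomial $x\mapsto f\big((A_j(x_j-u'_j)/t)_j\big)$, which lies in $K$. Here $\theta=A$ ranges over tuples of nonzero row vectors. This is a tame kernel for $q=1$, with $\alpha=\beta=0$, $E$ the identity, $I_z=\emptyset$ and profile $f\circ B_z$. By Propositions 3.3 and 5.1, $f_0$ is on the cube a sum of squares of polynomials of degree at most $\rho=2k+2$.

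We now follow Grigoriev [13]. Suppose that $2\rho<h\nu/3$. Write $w^F=\prod_{j\in F}w_j$. Define a linear functional $\Lambda$ on the functions on the cube by
$$\Lambda(w^F)=\prod_{v\in T}\sigma_v\quad\text{if }F=\partial T\text{ with }|T|<\nu/3,$$
and $\Lambda(w^F)=0$ otherwise. The set $T$ is unique because the graph is connected. We have $\Lambda(f_0)=-1$.

Call two edge sets $F,F'$ of size at most $\rho$ equivalent if $F\triangle F'$ has the form $\partial T$. By expansion, one can then take $T=T(F,F')$ of size less than $\nu/3$. For three equivalent sets, the symmetric difference of the three sets $T$ has empty boundary and fewer than $\nu$ elements, so it is empty. Thus, if $F_0$ represents the class of $F$ and $F'$,
$$\Lambda(w^Fw^{F'})=\Lambda(w^Fw^{F_0})\,\Lambda(w^{F'}w^{F_0}).$$
For inequivalent sets, $\Lambda(w^Fw^{F'})=0$. Hence $\Lambda(p^2)\ge0$ whenever $\deg p\le\rho$, which contradicts $\Lambda(f_0)=-1$.

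It follows that $k\ge h\nu/12-1$. Take the largest even $\nu$ with $41\nu+1\le n$, and embed $W$ in $\Re^n$. **Q.E.D.**

We can now state the complete picture.

**Theorem 5.3** *Let $\mathsf D$ be a closed convex semialgebraic cone. If $\mathsf D$ is polyhedral, then $\mathcal L_r(\mathsf D)=\mathcal L_0$ for all $r$. Otherwise the following hold.*

**(i)** *$\mathcal L_0\subsetneq\mathcal L_1(\mathsf D)\subsetneq\mathcal L_2(\mathsf D)\subsetneq\cdots$.*

**(ii)** *The union of these classes is the class of all convex semialgebraic cones.*

**(iii)** *Let $r_{\mathsf D}(n)$ be the first level that contains all convex semialgebraic cones in $\Re^n$. For all sufficiently large $n$,*
$$\frac{cn}{\delta(\mathsf D)}\le r_{\mathsf D}(n)\le n-1.$$

**Proof.** The polyhedral case follows from (1). Parts (ii) and (iii) follow from Theorems 2.4 and 5.2 and from (2). If two consecutive levels were equal, all later levels would equal them, contrary to (iii). **Q.E.D.**

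**Corollary 5.4** *For a closed convex cone $\mathsf D$, the D-induced duality preserves LMI representability for all bilinear mappings if and only if $\mathsf D$ is polyhedral.*

**Proof.** Under scalar multiplication, $(\Re_+)^*_{\mathsf D}=\mathsf D$. So preservation forces $\mathsf D$ to be semialgebraic, and Theorem 5.3 applies. **Q.E.D.**

## 6 Applications

### 6.1 Robust optimization

Let $C$ be a closed cone and let $G$ be a nonempty semialgebraic uncertainty set of matrices. The robust constraint "$Ly\in C$ for all $L\in G$" defines the cone $(C^*)^*_{\mathsf D}$, where $\langle u,y\rangle=uy^T$ and $\mathsf D=\{Y\mid\mathrm{tr}(L^TY)\ge0\text{ for all }L\in G\}$. Its depth is at most $\mathrm{depth}(C)+\dim G$.

This step can be repeated, with new decision variables at each stage, as long as the cone $C$ used at each stage is closed. Our lower bounds therefore apply to the total number of uncertain parameters in such multi-stage robust semidefinite programs.

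For ellipsoidal uncertainty the basic cone is
$$\mathcal R_{p,m}=\Big\{(A_0,\dots,A_p)\in(\mathcal S^m)^{p+1}\ \Big|\ A_0+\sum_i\zeta_iA_i\succeq0\text{ for all }\|\zeta\|\le1\Big\}.$$
It is the $\mathcal S^m_+$-induced dual of $\mathrm{SOC}(p+1)$.

**Theorem 6.1** *For $p,m\ge2$ we have $\mathrm{depth}(\mathcal R_{p,m})\le p-2$, with equality if $m\ge p(p+1)$. Hence, for $p\ge3$ and $m\ge p(p+1)$, the cone $\mathcal R_{p,m}$ cannot be obtained by standard operations from cones $\mathcal R_{p-1,m'}$, whatever their number and sizes.*

**Proof.** It suffices to test the constraint on the unit sphere. Stereographic projection turns it into
$$(1+\|x\|^2)A_0+2\sum_{i<p}x_iA_i+(1-\|x\|^2)A_p\succeq0\quad\text{for all }x\in\Re^{p-1}.$$
So $\mathcal R_{p,m}$ is an inverse image of $\mathcal B(\mathcal S^p_+,\mathcal S^m_+)$, which gives the upper bound.

Conversely, let $E_\zeta$ be the Kronecker product of $\zeta\in\Re^p$ with the identity matrix of order $p$. Every symmetric $p\times p$ matrix of quadratic forms in $\zeta$ can be written as $E_\zeta^THE_\zeta$ with $H\in\mathcal S^{p^2}$. Put $\Gamma=\mu I-H$. The matrix
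$$\begin{bmatrix}\mu I&E_\zeta^T\Gamma\\ \Gamma E_\zeta&\Gamma\end{bmatrix}\tag{7}$$
is linear in $(\mu,H)$ and affine in $\zeta$. It is congruent to the block diagonal matrix with blocks $\mu(1-\|\zeta\|^2)I+E_\zeta^THE_\zeta$ and $\Gamma$.

Therefore $E_\zeta^THE_\zeta\succeq0$ for all $\zeta$ if and only if there is a $\mu$ for which (7) is positive semidefinite on the unit ball. This represents $\mathcal B(\mathcal S^p_+,\mathcal S^p_+)$ over $\mathcal R_{p,p(p+1)}$. Theorem 4.2 gives the lower bound, and padding with zeros extends it to larger $m$. **Q.E.D.**

### 6.2 Conic modelling

One might hope to repair the Helton–Nie conjecture by adding a few basic cones to semidefinite programming. Depth rules this out for semialgebraic cones, and it also separates natural infinite families.

**Corollary 6.2** *Let $d\ge1$. The cone $\mathcal P_{d+1,6}$ cannot be obtained by standard operations from any finite collection of the following cones:*

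**(i)** *positive semidefinite cones;*

**(ii)** *semialgebraic cones of dimension at most $d$;*

**(iii)** *cones $\mathcal P_{d,e}$ of arbitrary degree;*

**(iv)** *cones $\mathcal S^{d+1}_+\otimes\mathcal S^m_+$ with arbitrary $m$.*

**Proof.** By Theorems 2.4 and 4.2, all the listed cones lie in $\mathcal H_{d-1}$, while $\mathcal P_{d+1,6}$ has depth $d$. **Q.E.D.**

## 7 Concluding remarks

For every non-polyhedral closed semialgebraic cone $\mathsf D$, the D-induced duality leads from semidefinite programming to all convex semialgebraic cones, and a number of steps linear in the dimension is both sufficient and, in the worst case, necessary. Our results concern exact descriptions and give no useful bounds on their sizes. We close with three questions. (1) Does the largest depth of a semialgebraic cone in $\Re^n$, divided by $n$, converge, and if so to what? (2) What is the depth of $\mathcal R_{p,m}$ for $m<p(p+1)$? (3) Which pairs of non-polyhedral cones share with second order cones the property that their tensor product has depth zero?
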